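# Selecting Weighted Prototypes within a Factor 1 − ε of Optimal in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A data set can be summarized by $m$ prototypes with non-negative weights, chosen to reduce the maximum mean discrepancy. Gurumoorthy, Dhurandhar, Cecchi and Aggarwal proved that their algorithm ProtoDash attains a fraction $1-e^{-c_{2m}/\tilde C_1}$ of the best possible reduction. This fraction is at most $1-1/e$, and it tends to zero when two candidates approach each other. We replace it by $1-\epsilon$, for any fixed $\epsilon>0$, in randomized polynomial time and with no assumption on the spectrum of the kernel matrix. The result holds in every dimension and at every bandwidth for all radial kernels with heavier than Gaussian tails, including the Laplace, Matérn and inverse multiquadric kernels. For the Gaussian kernel it holds on data of bounded doubling dimension. Some restriction of this kind is necessary: under the randomized Exponential Time Hypothesis, the Gaussian kernel admits no such scheme in unbounded dimension.

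## I. Introduction

Prototype selection asks for a few examples, each carrying an importance weight, that together stand in for a whole distribution. Gurumoorthy et al. [1] score a set $L$ of examples by the reduction $f(L)$ in maximum mean discrepancy (MMD) under the best non-negative weights on $L$. Their main theorem compares the output $L^D$ of ProtoDash with an optimal set $L^*$ of $m$ examples:

$$f(L^D)\ \ge\ \big(1-e^{-c_{2m}/\tilde C_1}\big)\,f(L^*).\tag{1}$$

Here $c_{2m}$ is the restricted strong concavity parameter on $2m$-sparse non-negative vectors, and $\tilde C_1$ is the smoothness parameter along one coordinate.

For a kernel matrix $K$ with unit diagonal, $\tilde C_1=1$. Testing concavity on two coordinate vectors gives $c_{2m}\le 1-\max_{i\ne j}K_{ij}$. A single pair of nearly equal candidates therefore makes (1) almost vacuous, and so does a wide bandwidth.

We show that for the usual radial kernels, poor conditioning is no obstacle to approximation. What matters is how fast the kernel decays. Our algorithm, *ProtoSplit*, partitions the candidates at random. It handles interactions inside a cell by enumeration and interactions between cells by convex optimization. Two difficulties arise.

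First, a cell may hold arbitrarily many optimal prototypes, with very different weights. We prove that in expectation only a bounded number of them need to be identified. The others can be replaced by a random sample.

Second, in high dimension a partition with small cells may separate many close pairs, and the separated part of $K$ is not positive semidefinite. We therefore optimize over several partitions at once and require them to agree only on the mean weights. Averaged over the partitions, the separated part of $K$ has a sufficiently accurate positive semidefinite upper bound.

Our contributions are as follows.

- For every radial kernel with heavier than Gaussian tails, we obtain the ratio $1-\epsilon$ in time polynomial in the number of points, the sparsity $m$ and the dimension (Theorem IV.7).
- We obtain the same ratio for every radial kernel, including the Gaussian, when the candidates have bounded doubling dimension (Theorem IV.7).
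- We prove that the Gaussian kernel has no approximation scheme in unbounded dimension, unless 3-SAT has randomized subexponential algorithms (Theorem IV.9). This settles which of the kernels $\exp(-\|x-y\|^\alpha)$ admit such a scheme (Corollary IV.10).

## II. Problem Statement

Let $X^{(1)}\subset\mathbb R^d$ be a target set of $n^{(1)}$ points, and let $X^{(2)}=\{y_1,\dots,y_n\}\subset\mathbb R^d$ be the candidates. For a positive definite kernel $k$, put

$$K_{ij}=k(y_i,y_j),\qquad \mu_j=\frac1{n^{(1)}}\sum_{x\in X^{(1)}}k(x,y_j).$$

Following [1], define

$$l(w)=\mu^\top w-\tfrac12w^\top Kw,\qquad f(L)=\max\{l(w):\ w\ge0,\ \operatorname{supp}(w)\subseteq L\}.$$

The squared MMD between the target and the weighted prototypes equals a constant minus $2l(w)$. We want to maximize $f(L)$ subject to $|L|\le m$. Write $f^*=f(L^*)$, and fix an optimal weight vector $\zeta$.

We call $k$ *radial* if $k(x,y)=\kappa(\|x-y\|^2)$, where

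$$\kappa(u)=\int_{[0,\infty)}e^{-su}\,d\nu(s)\tag{2}$$

for a probability measure $\nu$. By Schoenberg's theorem [17], these are exactly the continuous profiles with $\kappa(0)=1$ that are positive definite in every dimension. The bandwidth is absorbed by scaling the data, and none of our constants depends on it.

We call $\kappa$ *heavy-tailed* if $e^{\tau u}\kappa(u)\to\infty$ as $u\to\infty$, for every $\tau>0$. Examples include:

- $\exp(-u^{\alpha/2})$ for $0<\alpha<2$, where $\alpha=1$ is the Laplace kernel;
- the Matérn kernel of any finite smoothness;
- $(1+u)^{-\beta}$ for $\beta>0$, which covers the Cauchy, rational quadratic and inverse multiquadric kernels.

Throughout, $K$ is positive semidefinite with $K_{ii}=1$ and $K_{ij}\ge0$. The algorithm works for any nonzero $\mu\ge0$. When describing and analyzing it, we scale $\mu$ so that $\max_j\mu_j=1$. This does not change any ratio, and it gives $f^*\ge1/2$.

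## III. Related Work

Kim et al. [2] select uniformly weighted prototypes under MMD, and their greedy guarantee requires a nearly diagonal kernel matrix. The closest work to ours is [1], which introduced the weighted objective. It derives (1) by extending the weak submodularity analysis of Das and Kempe [3] and Elenberg et al. [4] to non-negative weights.

Other guarantees in this line use curvature [5], local search [6] or two-sided weak submodularity [7]. For example, Fujii [6] obtains the square of the ratio between restricted concavity and smoothness. The spectral forms of these guarantees all vanish as sparse principal submatrices of $K$ become singular. For general functions with submodularity ratio $\gamma$, the ratio $1-e^{-\gamma}$ is optimal in the value oracle model [8]. Our scheme avoids this barrier by using the geometry behind $K$. An early result that uses such geometry is the exact algorithm of Das and Kempe [9] for signed weights and exponentially decaying covariances on a line.

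Work on sparse kernel means and coresets [10]–[12] bounds the approximation error in absolute terms. Such bounds do not directly give a ratio, because $f^*$ can be very small. It is about $m/(2n^2)$, before rescaling, when $X^{(1)}=X^{(2)}$ and $K\approx I$.

Cevallos et al. [13] use convex programming to obtain a dimension-free approximation scheme for max-sum diversity with distances of negative type. Emmerich and Atta [14] study geometric approximation for Riesz energy subset selection. Both treat unweighted objectives different from ours. Exact optimization is NP-hard for MMD subset selection with general kernels [15] and for Solow–Polasky diversity in the plane [16]. We know of no earlier approximation scheme for the objective of [1].

Several of our tools are borrowed:

- Separating a kernel into short-range and smooth long-range parts goes back to Ewald [18].
- Choosing a scale by averaging is the shifting idea of Hochbaum and Maass [19].
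- Our partition applies correlated sampling [20] to Gaussian densities, and resembles the hashing of Andoni and Indyk [21].
- The perspective terms in our relaxation are standard in disjunctive programming [22].
- Sparsification by sampling is Maurey's method [23].
- The lower bound uses the classical product coloring of a Cartesian power of a graph [24].

## IV. Prototype Selection Framework

ProtoSplit takes an accuracy $\delta\in(0,1/11)$, an integer $b$ and a short list of *splittings* of $K$. A splitting consists of a random partition $\Pi$ of $[n]=\{1,\dots,n\}$ and a positive semidefinite matrix $Q$ such that

$$K_{ij}(1-P_{ij})\le Q_{ij}\quad\text{for all }i,j,\tag{3}$$

where $P_{ij}$ is the probability that $i$ and $j$ lie in the same cell. Lemmas IV.5 and IV.6 supply $b$ and the list.

Given a splitting, draw $T=\lceil\delta^{-2}\ln(n/\delta)\rceil$ independent partitions $\Pi_1,\dots,\Pi_T$. A *configuration* is a triple $c=(t,C,S)$, where $C$ is a cell of $\Pi_t$ and $S\subseteq C$ has at most $b$ elements. We say that $c$ *lists* the elements of $S$. Let $\mathcal C_t$ be the set of configurations with first entry $t$.

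The relaxation has a vector $x\in\mathbb R^n$ of mean weights. For each configuration it also has a number $p_c\ge0$ and a vector $v_c$ supported on its cell. The constraints, imposed for all configurations, cells and partitions, are

$$0\le v_c\le p_c\mathbf 1,\qquad \sum_{S}p_{(t,C,S)}=1,\qquad \sum_{c\in\mathcal C_t}v_c=x,\qquad \sum_{c=(t,C,S)\in\mathcal C_t}|S|\,p_c\le m.\tag{4}$$

Let $\Lambda_t=\sum_{c=(t,C,S)\in\mathcal C_t}\sum_{i\notin S}(v_c)_i$ be the unlisted weight. We maximize the concave function

$$\Phi=\mu^\top x-\frac12x^\top(Q+\delta K)x-\frac1{2T}\sum_{t=1}^T\left(\sum_{c\in\mathcal C_t}\frac{v_c^\top Kv_c}{p_c}+\frac{\Lambda_t^2}{\delta m}\right),\tag{5}$$

with the convention $0/0=0$. The three quadratic terms pay for interactions between cells, interactions within cells, and the sampling of unlisted weight.

**Algorithm 1: ProtoSplit**

1. If $m<b/\delta^2$, return an optimal set found by exhaustive search.
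2. For each splitting in the list:
   - Draw $\Pi_1,\dots,\Pi_T$.
   - Find a point satisfying (4) that maximizes (5) up to an additive error $\delta/2$.
   - Obtain a vector $W$ from Algorithm 2.
   - While $W$ has more than $m$ nonzero entries, set to zero the one whose removal leaves the largest value of $l$.
   - Record $\operatorname{supp}(W)$.
3. Return the recorded set $L$ with the largest $f(L)$, together with its optimal weights.

**Algorithm 2: Rounding**

1. Choose $t\in[T]$ uniformly, and put $\theta=\Lambda_t/(\delta m)$.
2. Independently for each cell of $\Pi_t$, choose one of its configurations $c\in\mathcal C_t$ with probability $p_c$. Let $U$ be the sum of the chosen vectors $v_c/p_c$.
3. If $i$ is listed by a chosen configuration, or if $U_i\ge\theta$, set $W_i=U_i$.
4. Independently for every other $i$, set $W_i=\theta$ with probability $U_i/\theta$, and $W_i=0$ otherwise.

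### A. Preliminaries

We write $\circ$ for the entrywise product, $\|w\|_0$ for the support size of $w$, and $u_{ij}=\|y_i-y_j\|^2$. The first two definitions are used only in the analysis.

**Definition 1 (Dominant prototypes).** An index $i\in\operatorname{supp}(\zeta)$ is *dominant* if $\zeta_i\ge\delta^2(K\zeta)_i$. The set of dominant indices is denoted by $D$.

**Definition 2 (Good splitting).** A splitting is *$(\delta,b)$-good* if

$$\zeta^\top(K\circ P+Q)\zeta\le(1+3\delta)\,\zeta^\top K\zeta\tag{6}$$

and

$$\sum_{j\in D}P_{ij}\le\delta^2b\quad\text{for every }i\in D.\tag{7}$$

**Definition 3 (Doubling constant).** The set $X^{(2)}$ has doubling constant at most $\lambda$ if every ball in this metric space is covered by $\lambda$ balls of half the radius. The doubling dimension is then at most $\log_2\lambda$. Every subset of $\mathbb R^d$ has doubling dimension $O(d)$.

### B. Theoretical Guarantees

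All proofs are in the Appendix. The first two lemmas use the non-negativity of $K$ and of the weights where earlier analyses use restricted concavity.

**Lemma IV.1 (Structure of the optimum).** We have $0\le\zeta\le\mathbf 1$ and $\|\zeta\|^2\le\zeta^\top K\zeta=\mu^\top\zeta=2f^*$. Moreover,

$$\sum_{i\notin D}\zeta_i^2\le2\delta^2f^*,\qquad\text{and}\qquad\sum_{j\in D}K_{ij}^2\le\delta^{-4}\ \text{ for every }i\in D.$$

**Lemma IV.2 (Pruning).** If the pruning loop of Algorithm 1 turns $w\ge0$ into $w'$, then

$$l(w')\ge l(w)-\frac{(\|w\|_0-m)_+}{m}\,f^*.$$

**Lemma IV.3 (Random partitions).** For every scale $\sigma>0$, one can sample, in expected time polynomial in $n$ and $d$, a partition with

$$1-\sqrt{u_{ij}}/\sigma\ \le\ P_{ij}\ \le\ e^{-u_{ij}/(8\sigma^2)}.$$

**Theorem IV.4 (Good splittings suffice).** If the list contains a $(\delta,b)$-good splitting, then ProtoSplit returns a set $L$ with $|L|\le m$ and $\mathbb E f(L)\ge(1-11\delta)f^*$.

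**Lemma IV.5 (Heavy tails).** If $\kappa$ is heavy-tailed, one can construct a list of at most $\lceil1/\delta\rceil$ splittings, one of which is $(\delta,b)$-good. Here $b$ depends only on $\kappa$ and $\delta$.

**Lemma IV.6 (Bounded doubling dimension).** If $\kappa$ is not heavy-tailed and $X^{(2)}$ has doubling constant at most $\lambda$, one can construct a $(\delta,b)$-good splitting. Here $b$ depends only on $\kappa$, $\delta$ and $\lambda$.

Taking $\delta=\epsilon/11$ in the last three statements, and using the running time bound of Section V, gives our main result.

**Theorem IV.7 (ProtoSplit guarantees).** Fix a radial profile $\kappa$ and $\epsilon\in(0,1)$. Suppose that either

(a) $\kappa$ is heavy-tailed, or

(b) $X^{(2)}$ has doubling constant at most a fixed $\lambda$.

Then, for every dimension, bandwidth, target set and sparsity $m$, ProtoSplit returns a set $L$ with $|L|\le m$ and

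$$\mathbb E f(L)\ \ge\ (1-\epsilon)\,f(L^*).$$

Its expected running time is polynomial in $n$, $n^{(1)}$ and $d$. The polynomial depends only on $\kappa$ and $\epsilon$, and in case (b) on $\lambda$.

**Remark.** Any $\epsilon<1/e$ improves on (1) for every instance covered by the theorem. By Markov's inequality, the best of $q$ runs has ratio at least $1-2\epsilon$ with probability at least $1-2^{-q}$.

A sharper analysis of ProtoDash could not give this result. Take $X^{(1)}=X^{(2)}=\{-1,0,1\}$, $k(x,y)=2^{-|x-y|}$ and $m=2$. ProtoDash selects $0$ first and attains the ratio $95/98$.

The next statements show the limits of Theorem IV.7.

**Proposition IV.8 (No fully polynomial scheme).** Fix any non-constant radial profile. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no algorithm attains expected ratio $1-\epsilon$ in time polynomial in $n$, $n^{(1)}$, $d$ and $1/\epsilon$.

**Theorem IV.9 (Hardness for the Gaussian kernel).** For every $\eta>0$ there is an $\epsilon>0$ with the following property. Suppose that a randomized polynomial-time algorithm attains expected ratio $1-\epsilon$ for the Gaussian kernel, with the dimension and bandwidth part of the input. Then 3-SAT on $\ell$ variables has a randomized algorithm running in time $2^{O(\ell^\eta)}$. This holds even when $X^{(1)}=X^{(2)}\subseteq\{0,1\}^d$.

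The randomized Exponential Time Hypothesis states that 3-SAT has no randomized $2^{o(\ell)}$-time algorithm. Theorems IV.7 and IV.9 immediately give the following.

**Corollary IV.10.** Assume this hypothesis, and let $0<\alpha\le2$. The kernel $\exp(-\|x-y\|_2^\alpha)$ admits a randomized polynomial-time approximation scheme in unbounded dimension if and only if $\alpha<2$. The kernel $\exp(-\|x-y\|_1)$ admits none, since $\|x-y\|_1=\|x-y\|_2^2$ on $\{0,1\}^d$.

For completeness, we record that a direct application of Maurey's method gives a constant ratio in these hard cases.

**Proposition IV.11 (Non-negative kernels).** For every positive semidefinite $K$ with unit diagonal and non-negative entries, one convex quadratic program followed by sampling attains expected ratio at least $m/(2m-1)>1/2$.

## V. Time Complexity

We count a kernel or Gaussian density evaluation as $O(d)$ operations, and a scalar Gaussian or uniform sample as one operation. The finitely many constants chosen in Lemmas IV.5 and IV.6 do not depend on the instance and are built into the algorithm.

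Computing $\mu$, $K$ and $Q$ takes $O(dn(n+n^{(1)}))$ time. Sampling a partition takes $O(dn^2\log n)$ expected time. Each relaxation has $Tn^{O(b)}$ variables, and its feasible polytope lies in the unit cube.

On that polytope,

$$\frac{v^\top Kv}{p}=\max_{z\in[0,1]^n}\big(2z^\top Kv-p\,z^\top Kz\big),$$

with the maximum attained at $z=v/p$ when $p>0$. This term is therefore convex and $O(n^2)$-Lipschitz, and it has explicit subgradients. The matrices $Q$ that we construct have entries in $[0,2]$. Hence $\Phi$ is concave, with a polynomially bounded Lipschitz constant.

The projected subgradient method thus finds a feasible point within $\delta/2$ of the optimum in polynomially many steps. Each projection, and each evaluation of $f$, is a convex quadratic program and takes polynomial time [25]. Including the exhaustive search for small $m$, the expected total is

$$O(dn\,n^{(1)})+d\,n^{O(b/\delta^2)}.$$

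## VI. Discussion

For heavy-tailed radial kernels, weighted prototype selection can be approximated arbitrarily well, however poorly the kernel matrix is conditioned and however large the dimension is. The Gaussian kernel shares this property in bounded doubling dimension and, under the stated hypothesis, loses it in general.

These results concern polynomial-time approximability. The exponent in the running time grows rapidly with $1/\epsilon$, and we make no claim of practical speed. Unlike (1), our guarantees do not cover kernels that take negative values. It remains open to determine the best ratio for the Gaussian kernel in unbounded dimension, and to prove Theorem IV.9 from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone.

## Appendix

### A. Proof of Lemma IV.1

For $w\ge0$ we have $(Kw)_i\ge w_i$, and hence $w^\top Kw\ge\|w\|^2$. In particular, the maximum defining $f$ is attained. If $\zeta_i>0$, stationarity gives $(K\zeta)_i=\mu_i$, so $\zeta_i\le1$. Multiplying by $\zeta_i$ and summing gives $\zeta^\top K\zeta=\mu^\top\zeta=2f^*$.

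For $i\notin D$ we have $\zeta_i^2\le\delta^2\zeta_i(K\zeta)_i$. Summing over these indices proves the first displayed inequality.

For $i,j\in D$ we have $\zeta_j\ge\delta^2(K\zeta)_j\ge\delta^2K_{ij}\zeta_i$. Therefore

$$\zeta_i\ \ge\ \delta^2\sum_{j\in D}K_{ij}\zeta_j\ \ge\ \delta^4\zeta_i\sum_{j\in D}K_{ij}^2.$$

Dividing by $\zeta_i>0$ proves the second. ∎

### B. Proof of Lemma IV.2

Let $s=\|w\|_0$. We may assume $s>m$. With $e_i$ the coordinate vectors,

$$\sum_{i\in\operatorname{supp}(w)}\big[l(w)-l(w-w_ie_i)\big]=\mu^\top w-w^\top Kw+\tfrac12\|w\|^2\le l(w).$$

The best removal therefore leaves a value of at least $\frac{s-1}{s}l(w)$. Iterating gives $l(w')\ge\frac ms\,l(w)$. Since $l(w')\le f^*$,

$$l(w)\le l(w')+\frac{s-m}{m}\,l(w')\le l(w')+\frac{s-m}{m}\,f^*.\qquad∎$$

### C. Proof of Lemma IV.3

Let $\phi_i$ be the density of $\mathcal N(y_i,\sigma^2I)$. We proceed in independent rounds. In each round, draw $z$ from the density $\frac1n\sum_j\phi_j$ and draw $\omega$ uniformly from $[0,1]$. The round *captures* $i$ if $\omega\sum_j\phi_j(z)\le\phi_i(z)$. The indices first captured in the same round form a cell.

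A round captures a given index with probability $1/n$, so $O(n\log n)$ rounds suffice in expectation. It captures both $i$ and $j$ with probability $\frac1n\int\min(\phi_i,\phi_j)$, and at least one of them with probability $\frac1n\int\max(\phi_i,\phi_j)$. Considering the first round that captures either index gives

$$P_{ij}=\frac{\pi_{ij}}{2-\pi_{ij}},\qquad\text{where}\qquad \pi_{ij}=\int\min(\phi_i,\phi_j)=\Pr\Big(|g|\ge\frac{\sqrt{u_{ij}}}{2\sigma}\Big)$$

and $g$ is standard normal. The Gaussian tail bound gives $P_{ij}\le\pi_{ij}\le e^{-u_{ij}/(8\sigma^2)}$. The density of $g$ is below $1/2$, so $1-P_{ij}\le2(1-\pi_{ij})\le\sqrt{u_{ij}}/\sigma$. ∎

### D. Proof of Theorem IV.4

We may assume $m\ge b/\delta^2$. It suffices to analyze the set $L$ recorded for the good splitting.

Let $\hat P_{ij}$ be the fraction of the $T$ partitions in which $i$ and $j$ share a cell. Let $\mathcal E$ be the event that $|\hat P_{ij}-P_{ij}|\le\delta$ for all $i,j$. Hoeffding's inequality and a union bound give $\Pr(\mathcal E)\ge1-n^2e^{-2T\delta^2}\ge1-\delta$. On $\mathcal E$, conditions (3) and (6) imply

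$$K_{ij}(1-\hat P_{ij})\le(Q+\delta K)_{ij},\qquad \zeta^\top(K\circ\hat P+Q+\delta K)\zeta\le2(1+5\delta)f^*.\tag{8}$$

*Step 1: the relaxation has a large value.* Set $x=\zeta$. For each $t$ and each $C\in\Pi_t$, take $S=C\cap D$ if $|C\cap D|\le b$, and $S=\emptyset$ otherwise. For this configuration, set $p_c=1$ and let $v_c$ be the restriction of $\zeta$ to $C$. Set all other variables to zero. This point satisfies (4), because $\zeta\le\mathbf 1$ and $|D|\le m$.

Let $Y=\frac1T\sum_t\Lambda_t^2/(\delta m)$, evaluated at this point. By (7) and Markov's inequality, a given $i\in D$ is unlisted in $\Pi_t$ with probability at most $\delta^2$. Since $\zeta$ has at most $m$ nonzero entries, Cauchy–Schwarz and Lemma IV.1 give

$$\mathbb E\Lambda_t^2\le m\Big(\sum_{i\notin D}\zeta_i^2+\delta^2\sum_{i\in D}\zeta_i^2\Big)\le4\delta^2mf^*.$$

Thus $\mathbb EY\le4\delta f^*$. The within-cell terms of (5) average to $\zeta^\top(K\circ\hat P)\zeta$. By (8), on $\mathcal E$ this point has value at least

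$$2f^*-(1+5\delta)f^*-Y/2.$$

The optimization error is at most $\delta/2\le\delta f^*$. Hence, on $\mathcal E$, the computed solution satisfies

$$\Phi\ge(1-6\delta)f^*-Y/2.\tag{9}$$

*Step 2: rounding preserves the value.* Fix partitions for which $\mathcal E$ holds. From now on, $x$, $p_c$, $v_c$ and $\Lambda_t$ refer to the computed solution. Condition first on $t$.

By (4), $\mathbb EU=x$. The expected sum of $U_i$ over the unlisted indices is $\Lambda_t$. Given the chosen configurations, the $W_i$ are independent with means $U_i$. The variance of $W_i$ is zero if $i$ is listed, and at most $\theta U_i$ otherwise. Hence $\mathbb EW=x$ and, since $K_{ii}=1$,

$$\mathbb E\,W^\top KW\le\mathbb E\,U^\top KU+\frac{\Lambda_t^2}{\delta m}.$$

Different cells choose their configurations independently, so

$$\mathbb E\,U^\top KU=\sum_{c\in\mathcal C_t}\frac{v_c^\top Kv_c}{p_c}+\sum_{i,j\text{ separated by }\Pi_t}K_{ij}x_ix_j.$$

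Now average over $t$. The vector $x$ is the same for every $t$, so the last sum averages to $\sum_{i,j}K_{ij}(1-\hat P_{ij})x_ix_j$. By (8) and $x\ge0$, this is at most $x^\top(Q+\delta K)x$. Therefore

$$\mathbb E\,l(W)\ge\Phi.\tag{10}$$

*Step 3: pruning costs little.* Condition on $t$ again. Let $N_1$ be the number of listed indices, and let $N_2$ be the number of unlisted indices with $W_i>0$.

The variable $N_1$ is a sum of independent variables in $[0,b]$, and $\mathbb EN_1\le m$. Its variance is thus at most $bm$, which gives

$$\mathbb E(N_1-m)_+\le\sqrt{bm}\le\delta m.$$

If $\Lambda_t=0$, then $N_2=0$. Otherwise, given the configurations, an unlisted index has $W_i>0$ with probability at most $U_i/\theta$. So $\mathbb EN_2\le\Lambda_t/\theta=\delta m$.

It follows that $\mathbb E(\|W\|_0-m)_+\le2\delta m$. By Lemma IV.2, pruning loses at most $2\delta f^*$ in expectation.

*Conclusion.* Combining this with (9) and (10), the expectation of $f(L)$ given the partitions is at least $(1-8\delta)f^*-Y/2$ on $\mathcal E$. Both $f(L)$ and $Y$ are always non-negative, so

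$$\mathbb Ef(L)\ge(1-\delta)(1-8\delta)f^*-\tfrac12\mathbb EY\ge(1-11\delta)f^*.\qquad∎$$

### E. Proof of Lemma IV.5

By (2), $\kappa$ is positive, continuous and non-increasing. Let $\kappa_\infty$ be its limit at infinity.

If $\kappa_\infty>0$, use the partition with a single cell and $Q=0$. Then (3) and (6) hold. Lemma IV.1 gives $|D|\le\delta^{-4}\kappa_\infty^{-2}$, so (7) holds with $b=\lceil\delta^{-6}\kappa_\infty^{-2}\rceil$.

Assume from now on that $\kappa_\infty=0$.

*The long-range part.* For $h>0$, the profile $u\mapsto\kappa(u+h)$ is a mixture of Gaussians with mixing measure $e^{-sh}d\nu(s)$. It therefore defines a positive semidefinite matrix. For every $\tau>0$,

$$\kappa(u)\ \ge\ \kappa(u+h)\ \ge\ e^{-\tau h}\int_{[0,\tau]}e^{-su}d\nu(s)\ \ge\ e^{-\tau h}\big(\kappa(u)-e^{-\tau u}\big).$$

Divide by $\kappa(u)$, let $u\to\infty$ using the heavy tail, and then let $\tau\to0$. This shows that for every fixed $h$,

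$$\kappa(u+h)/\kappa(u)\to1\quad\text{as }u\to\infty.\tag{11}$$

*The scales.* Let $J=\lceil1/\delta\rceil$ and $a_0=1$. For $r=1,\dots,J$, make the following choices in order.

1. Choose $h_r>0$ with $\kappa(h_r)\le\delta\kappa(a_{r-1})$.
2. Using (11), choose $a_r'\ge a_{r-1}$ such that $\kappa(u+h_r)\ge(1-\delta)\kappa(u)$ for all $u\ge a_r'$.
3. Put $\sigma_r=\sqrt{a_r'}/\delta$ and $a_r=8\sigma_r^2\ln(1/\delta)$, so that $a_r>a_r'$.

These numbers depend only on $\kappa$ and $\delta$. The $r$-th splitting uses the partition of Lemma IV.3 at scale $\sigma_r$, together with the positive semidefinite matrix

$$Q_{ij}=\kappa(u_{ij}+h_r)+\delta K_{ij}.$$

*Condition (3).* If $u_{ij}\le a_r'$, then $1-P_{ij}\le\delta$ and $Q_{ij}\ge\delta K_{ij}$. If $u_{ij}>a_r'$, then $Q_{ij}\ge K_{ij}$. In both cases (3) holds.

*Condition (6).* If $u_{ij}\le a_{r-1}$, then $\kappa(u_{ij}+h_r)\le\kappa(h_r)\le\delta K_{ij}$. If $u_{ij}>a_r$, then $P_{ij}\le\delta$. In both cases $K_{ij}P_{ij}+Q_{ij}\le(1+2\delta)K_{ij}$. For all remaining pairs the left side is at most $(2+\delta)K_{ij}$. Hence

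$$\zeta^\top(K\circ P+Q)\zeta\le(1+2\delta)\,\zeta^\top K\zeta+\sum_{i,j:\ a_{r-1}<u_{ij}\le a_r}K_{ij}\zeta_i\zeta_j.$$

The $J$ intervals $(a_{r-1},a_r]$ are disjoint, and all summands are non-negative. For some $r$, the last sum is therefore at most $\delta\,\zeta^\top K\zeta$. This $r$ satisfies (6).

*Condition (7).* The heavy tail makes

$$\Gamma=\sup_{u\ge0}\ e^{-u/(8\sigma_J^2)}\big/\kappa(u)^2$$

finite. Since $\sigma_r\le\sigma_J$, every splitting in the list has $P_{ij}\le\Gamma K_{ij}^2$. By Lemma IV.1, (7) holds with $b=\lceil\Gamma\delta^{-6}\rceil$. ∎

### F. Proof of Lemma IV.6

If $\nu([0,\tau])>0$ for every $\tau>0$, then the bound $\kappa(u)\ge\nu([0,\tau/2])e^{-\tau u/2}$ would make $\kappa$ heavy-tailed. So $\nu$ is supported on $[s_0,\infty)$ for some $s_0>0$. Rescaling the data and the profile together changes neither $K$ nor $\lambda$. We may thus assume $\kappa(u)\le e^{-u}$.

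Take a maximal set of candidates with pairwise distances greater than $1$, and call its members centers. Assign each candidate to a center within distance $1$. This gives groups $G_\alpha$ of diameter at most $2$, so $K_{ij}\ge\kappa(4)$ within a group.

A ball of radius $R\ge1$ is covered by at most $(4R)^{\log_2\lambda}$ balls of radius $1/2$, each containing at most one center. Let $\Delta_{\alpha\beta}$ be the smallest distance between $G_\alpha$ and $G_\beta$. If $q\le\Delta_{\alpha\beta}<q+1$, the two centers are within distance $q+3$. Hence, for every $\alpha$ and every $s>0$,

$$\sum_\beta e^{-s\Delta_{\alpha\beta}^2}\ \le\ F(s):=\sum_{q=0}^\infty(4q+12)^{\log_2\lambda}\,e^{-sq^2}<\infty.\tag{12}$$

Put $\sigma=F(1/2)/(\delta\kappa(4))$. Use the partition of Lemma IV.3 at scale $\sigma$, and the positive semidefinite matrix $Q_{ij}=e^{-u_{ij}/2}/\sigma$. Condition (3) follows from $\sqrt u\,e^{-u}\le e^{-u/2}$.

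Let $M_\alpha=\sum_{i\in G_\alpha}\zeta_i$. Then $\zeta^\top K\zeta\ge\kappa(4)\sum_\alpha M_\alpha^2$. Using $2M_\alpha M_\beta\le M_\alpha^2+M_\beta^2$ and (12),

$$\zeta^\top Q\zeta\le\frac1\sigma\sum_{\alpha,\beta}e^{-\Delta_{\alpha\beta}^2/2}M_\alpha M_\beta\le\frac{F(1/2)}\sigma\sum_\alpha M_\alpha^2\le\delta\,\zeta^\top K\zeta.$$

Since $P_{ij}\le1$, this proves (6).

By Lemma IV.1, each group contains at most $\delta^{-4}\kappa(4)^{-2}$ dominant indices. Lemma IV.3 and (12) then give (7) with

$$b=\big\lceil\delta^{-6}\kappa(4)^{-2}F\big(1/(8\sigma^2)\big)\big\rceil.\qquad∎$$

### G. Proof of Proposition IV.8

It is NP-hard to decide whether a 3-regular graph has an independent set of size $m$ [26]. Represent each vertex by the indicator vector of its three edges, and let $X^{(1)}=X^{(2)}$ be this point set. Squared distances are $4$ for adjacent vertices and $6$ for other distinct vertices.

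A non-constant profile (2) is strictly decreasing, so $\Delta=\kappa(4)-\kappa(6)$ lies in $(0,1-\kappa(6)]$. With $A$ the adjacency matrix,

$$K=\kappa(6)\mathbf 1\mathbf 1^\top+(1-\kappa(6))I+\Delta A.$$

By regularity, $\mu=\mu_0\mathbf 1$ for some $\mu_0>0$. Optimizing the scale of the weights gives $f(L)=\mu_0^2/(2E(L))$, where $E(L)$ is the minimum of $w^\top Kw$ over probability vectors supported on $L$.

Let $|L|=m$, and write such a vector as $w=\mathbf 1_L/m+z$. With $E_0=\kappa(6)+(1-\kappa(6))/m\le1$,

$$w^\top Kw=E_0+(1-\kappa(6))\|z\|^2+\Delta\,w^\top Aw.$$

If $L$ is independent, then $E(L)=E_0$. If $L$ contains an edge, then either $\|z\|\ge1/(2m)$ or both endpoints have weight at least $1/(2m)$. In either case $E(L)\ge E_0+\Delta/(4m^2)$.

Take $\epsilon$ to be a small constant times $\Delta/m^2$, and pad the algorithm's output to size $m$. By Markov's inequality, if an independent set of size $m$ exists, the result is one with probability at least $2/3$. ∎

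### H. Proof of Theorem IV.9

For a cut of a graph, let $\operatorname{un}(\cdot)$ be the fraction of edges left uncut. Let $\operatorname{un}^*(G)$ be its minimum over all cuts of $G$.

Max-Cut is APX-hard on graphs of maximum degree three [27], and a maximum cut contains at least half of the edges. With the PCP theorem [28], this gives a rational constant $\gamma\in(0,1)$ for which the following task is NP-hard: given such a graph $G$, find a cut with uncut fraction at most $\operatorname{un}^*(G)+\gamma$.

Delete isolated vertices and replace $G$ by two disjoint copies of itself. This does not change the task, since we may keep the better of the two induced cuts. Fix an integer $r\ge3$, and put

$$a=\frac{\gamma}{144r},\qquad\epsilon=\frac{a^2}3.$$

*Step 1: a subdivided graph.* Let $H$ be obtained by replacing each edge of $G$ with a path of $2r-1$ edges. Let $h$ be its number of vertices and $\bar d\in[1,3]$ its average degree.

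The paths have odd length. So a cut of $G$ extends to a cut of $H$ with the same number of uncut edges, and a cut of $H$ restricts to a cut of $G$ with no more uncut edges. In particular,

$$\operatorname{un}^*(H)=\operatorname{un}^*(G)/(2r-1).$$

Using opposite optimal cuts on the two copies, we obtain an optimal cut $\chi:V(H)\to\{\pm1\}$ with $\sum_v\chi(v)=0$.

*Step 2: sets for the vertices of $H$.* Choose pairwise disjoint sets as follows: a set $B_v$ of size $r$ for each vertex $v$ of $G$, and a set $B_e$ of size $r-1$ for each edge $e$ of $G$. For the at most three edges $e$ at $v$, choose distinct elements $\beta_{v,e}\in B_v$.

For $e=\{v,v'\}$, list the elements of $B_v$, then $B_e$, then $B_{v'}$, beginning with $\beta_{v,e}$ and ending with $\beta_{v',e}$. This list has $2r$ windows of $r$ consecutive entries. Assign them in order to the $2r$ vertices of the path that replaces $e$. The endpoints receive $B_v$ and $B_{v'}$, so the assignment is consistent.

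Write $S_v$ for the set assigned to $v\in V(H)$. These sets have two properties.

(i) For distinct vertices $v,v'$, we have $|S_v\cap S_{v'}|=r-1$ if they are adjacent, and $|S_v\cap S_{v'}|\le r-2$ otherwise.

(ii) Each set meets at most $6r$ others.

Property (i) is clear for two vertices on a common path. For two vertices on no common path, the sets share no element of any $B_e$. To share at least $r-1$ elements, each would have to contain at most one such element. Each would then be either some $B_v$, or $B_v\setminus\{\beta_{v,e}\}$ together with one element of $B_e$. Two sets of this form that meet, and lie on no common path, come from different edges at the same vertex. They share exactly $r-2$ elements, which proves (i).

For (ii), each window meets exactly one of the sets $B_v$. It can therefore meet only windows on the at most three paths at that vertex.

*Step 3: the instance.* Put

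$$t=\big\lceil\max\{h^{1/(r-1)},\,a^{-2}\}\big\rceil,\qquad\rho=a/t,\qquad N=h^t,\qquad m=N/2.$$

For each tuple $(v_1,\dots,v_t)\in V(H)^t$, form a point by concatenating the indicator vectors of $S_{v_1},\dots,S_{v_t}$. Let $X^{(1)}=X^{(2)}$ consist of these $N$ points, and use the Gaussian kernel $k(x,y)=\rho^{\|x-y\|^2/2}$. Then

$$K=M^{\otimes t},\qquad M_{vv'}=\rho^{\,r-|S_v\cap S_{v'}|},\qquad\mu=K\mathbf 1/N.$$

By (i) and (ii), $M=I+\rho A_H+Z_0$, where $A_H$ is the adjacency matrix of $H$ and $Z_0$ is entrywise non-negative. Since $t\ge6r$ and $t^{r-1}\ge h$, the row sums of $Z_0$ are at most

$$6r\rho^2+h\rho^r\le2a^2/t.$$

Let $A$ be the adjacency matrix of the $t$-th Cartesian power of $H$. In this graph, two tuples are adjacent when they differ in exactly one position and the differing entries are adjacent in $H$. Expanding the tensor product gives

$$K=I+\rho A+Z,$$

with $Z$ symmetric and entrywise non-negative.

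Fix a row, and let $s\le3a+2a^2\le4a$ be the total of the corresponding $t$ row sums of $M-I$. The row sum of $K$ is at most $e^s\le1+s+s^2$. The row sum of $I+\rho A$ is at least $1+s-2a^2$. So the row sums of $Z$ are at most $18a^2$. It follows that

$$\|K-I\|\le3a+18a^2\le4a\le\tfrac12.\tag{13}$$

*Step 4: the objective measures a cut.* Let $|L|=N/2$, and let $V$ be the complement of $L$. For $w\ge0$ supported on $L$, put $z=\mathbf 1_L-Nw$. Then

$$2N^2l(w)=\mathbf 1^\top K\mathbf 1-(\mathbf 1_V+z)^\top K(\mathbf 1_V+z).$$

The vectors $z$ and $\mathbf 1_V$ have disjoint supports, so (13) gives

$$2z^\top K\mathbf 1_V+z^\top Kz\ \ge\ -8a\sqrt{N/2}\,\|z\|+\tfrac12\|z\|^2\ \ge\ -16a^2N.$$

The choice $z=0$ is feasible. Hence

$$0\le2N^2f(L)-\big(\mathbf 1^\top K\mathbf 1-\mathbf 1_V^\top K\mathbf 1_V\big)\le16a^2N.\tag{14}$$

Next, $\mathbf 1_V^\top K\mathbf 1_V=N/2+\rho\,\mathbf 1_V^\top A\mathbf 1_V+\mathbf 1_V^\top Z\mathbf 1_V$, and the last term lies in $[0,9a^2N]$.

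Put $\xi=\mathbf 1_V-\mathbf 1_L$, and let $\operatorname{un}(L)$ refer to the cut $(L,V)$ of the Cartesian power. Since $\xi^\top\mathbf 1=0$,

$$\mathbf 1_V^\top A\mathbf 1_V=\tfrac12Nt\bar d\,\operatorname{un}(L)+\tfrac12\,\xi^\top(A\mathbf 1-t\bar d\,\mathbf 1).$$

The degree of a uniformly random tuple is a sum of $t$ independent variables in $[1,3]$. It has mean $t\bar d$ and variance at most $t$. Thus $|\xi^\top(A\mathbf 1-t\bar d\,\mathbf 1)|\le N\sqrt t$. After multiplication by $\rho/2$, this error is at most $a^2N/2$, because $t\ge a^{-2}$. Combining these estimates with (14),

$$\Big|\,2N^2f(L)-\Big(\mathbf 1^\top K\mathbf 1-\frac N2-\frac{a\bar dN}2\operatorname{un}(L)\Big)\Big|\le17a^2N.\tag{15}$$

*Step 5: recovering a cut.* The signs $\prod_i\chi(v_i)$ sum to zero over all tuples. They therefore define a set $L_0$ of size $N/2$. An edge of the power is uncut by these signs exactly when the underlying edge of $H$ is uncut by $\chi$. So $\operatorname{un}(L_0)=\operatorname{un}^*(H)$.

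Run the assumed algorithm and pad its output $L$ to size $N/2$. By Markov's inequality, $f(L)\ge(1-a^2)f^*$ with probability at least $2/3$. This probability can be amplified by repetition. Since $2N^2f^*\le\mathbf 1^\top K\mathbf 1\le2N$, on this event

$$2N^2f(L)\ge2N^2f(L_0)-2a^2N.$$

Applying (15) to both $L$ and $L_0$ gives $\operatorname{un}(L)\le\operatorname{un}^*(H)+72a$.

The edges of the Cartesian power are partitioned into copies of $H$, obtained by fixing all positions but one. On at least one copy, $L$ induces a cut with uncut fraction at most $\operatorname{un}(L)$. We find that copy by enumeration and restrict its cut to $G$. The resulting uncut fraction is at most

$$(2r-1)\big(\operatorname{un}^*(H)+72a\big)\le\operatorname{un}^*(G)+\gamma.$$

For fixed $r$, the whole procedure takes time $N^{O(1)}=2^{O(h^{1/(r-1)}\log h)}$. A 3-SAT instance on $\ell$ variables yields $h=O(r\ell^{c})$ for an absolute constant $c$. Choosing $r$ with $c/(r-1)<\eta$ completes the proof. ∎

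### I. Proof of Proposition IV.11

Maximize the concave quadratic

$$\Psi(w)=\mu^\top w-\frac12\Big[\Big(1-\frac1m\Big)w^\top Kw+\frac{(\mathbf 1^\top w)^2}m\Big]$$

over $w\ge0$. Draw $m$ independent indices with probabilities proportional to the maximizer $w$, and give each draw the weight $\mathbf 1^\top w/m$. The resulting vector $W$ has at most $m$ nonzero entries, and $\mathbb E\,l(W)=\Psi(w)$.

By Cauchy–Schwarz and Lemma IV.1, $(\mathbf 1^\top\zeta)^2/m\le\|\zeta\|^2\le2f^*$. Hence, for every $s\ge0$,

$$\Psi(s\zeta)\ge\big(2s-(2-1/m)s^2\big)f^*.$$

Taking $s=m/(2m-1)$ proves the claim. ∎
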